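\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}
\title{A Short Proof for Cross-Validation Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal risk control (CRC) turns a point predictor into a set predictor whose average loss stays below a target level. Cross-validation CRC (CV-CRC), due to Cohen, Park, Simeone and Shamai, does so without reserving data for validation. Its guarantee was proved by constructing an auxiliary leave-two-folds-out risk estimate and analyzing the threshold that this estimate defines. This paper gives a proof that needs no such construction. We let each fold act in turn as the test fold, and we select the run of CV-CRC with the smallest threshold. The calibration constraint of this one run bounds the total test loss of all runs. The proof uses no lemmas, and it shows that training need not be permutation-invariant. We also spell out two conditions that are tacit in the original analysis, and we show by counterexamples that neither can be omitted.
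\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

A learned predictor is of limited use in a risk-sensitive application unless it comes with a reliable statement of its uncertainty. \emph{Conformal prediction} \cite{vovk2005} and \emph{conformal risk control} (CRC) \cite{crc} supply such a statement in the form of a set. Given a data set $\D$ and a test input $x$, they output a set of labels $\Gamma(x|\D)$ such that
\begin{equation}
\E\big[\ell\big(y,\Gamma(x|\D)\big)\big]\le\alpha. \label{eq:goal}
\end{equation}
Here $y$ is the true label, $\ell$ is a loss, $\alpha$ is the target level, and the average is over both $\D$ and $(x,y)$. The left-hand side is called the \emph{risk}.

The validation-based scheme of \cite{crc} (VB-CRC) withholds part of the data from training in order to calibrate a threshold. Cohen, Park, Simeone and Shamai \cite{cvcrc} introduced \emph{cross-validation CRC} (CV-CRC), in which every example serves both purposes. Their main theorem states that CV-CRC satisfies \eqref{eq:goal}. The difficulty is that each model is trained on the data that validate the others. Our aim is to show that this difficulty can be resolved by a single set inclusion.

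\subsection{State of the Art}

The standard analysis of VB-CRC compares the calibrated threshold with an oracle threshold that also sees the test example \cite[Theorem~1]{crc}. This method was recently recast as stability with respect to a reference algorithm \cite{nonmono}. The proof in \cite{cvcrc}, which is the only one we know for CV-CRC with general losses, also relies on an oracle. It pads the test example to a full fold, and it builds the oracle from a second risk estimate, in which the loss of each example is minimized over leave-two-folds-out models.

CV-CRC extends the jackknife-minmax method of Barber, Cand\`es, Ramdas and Tibshirani \cite{jack}, which concerns the miscoverage loss and folds of size one. The proof of \cite[Theorem~3]{jack} forms a matrix of comparisons between leave-two-out residuals and uses it to define ``strange'' points. It then bounds their number by examining the strange point with the smallest residual. That extremal choice is the closest precedent for our argument. It counts points, however, and so it does not directly handle general losses.

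Two further ingredients of our proof are known. Padding by unobserved test examples is used in \cite[Theorem~4]{jack} and in \cite{cvcrc}, and it appears as an explicit hypothesis in \cite[Theorem~A.1]{gasparin}. Reducing a risk bound to a deterministic bound on a sum of held-out losses is also standard; see \cite[Lemma~3.1]{bai}.

\subsection{Main Contributions}

We prove the main theorem of \cite{cvcrc} by making an extremal choice among the \emph{thresholds that CV-CRC itself computes}. This removes the second risk estimate, its threshold, and the results needed to analyze them. The proof covers every number of folds, and it does not use the permutation invariance assumed in \cite{cvcrc}.

Read literally, the statement in \cite{cvcrc} omits two conditions on which its proof relies: the padding must exist, and a threshold defined as an infimum must satisfy its defining constraint. We make both explicit, and we show that the statement is false without either one.

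Sec.~\ref{sec:background} recalls CV-CRC, and Sec.~\ref{sec:main} states the guarantee and compares the two proofs. The counterexamples are in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\section{Background}\label{sec:background}

The data set is a list $\D=(\D_1,\dots,\D_K)$ of $K$ \emph{folds}, obtained from $N$ examples by a fixed partition. Each fold is a list of $n=N/K$ examples in $\mathcal{X}\times\Y$. The loss $\ell:\Y\times2^{\Y}\to\mathbb{R}$ is bounded above by a constant $B<\infty$ and is monotonic, that is,
\begin{equation}
\ell(y,\Gamma_2)\le\ell(y,\Gamma_1)\le B\qquad\text{whenever }\Gamma_1\subseteq\Gamma_2. \label{eq:loss}
\end{equation}
The setting of \cite{cvcrc} also has a lower bound $b\ge-\infty$ on the loss, which we will not need. All losses that we average are assumed measurable. By \eqref{eq:loss}, their expectations exist in $[-\infty,B]$ and are additive.

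A real-valued \emph{nonconformity (NC) score} $\NC((x,y)|\mathcal{T})$ measures how poorly the model trained on a list $\mathcal{T}$ fits the example $(x,y)$. For a threshold $\lambda\in[-\infty,\infty]$, this model predicts the set
\begin{equation}
\Gamma_\lambda(x|\mathcal{T})=\big\{y'\in\Y:\NC((x,y')|\mathcal{T})\le\lambda\big\}, \label{eq:set}
\end{equation}
which grows with $\lambda$ and equals $\Y$ at $\lambda=\infty$.

Let $\D_{-k}$ be the list $\D$ with fold $k$ deleted and the remaining order unchanged. For the permutation-invariant scores of \cite{cvcrc}, the order is immaterial. CV-CRC trains one model on each $\D_{-k}$ and validates it on $\D_k$, which gives the risk estimate
\begin{equation}
\hat R^{\CV}(\lambda|\D)=\frac1{K+1}\bigg(B+\sum_{k=1}^K\frac1n\sum_{(x,y)\in\D_k}\ell\big(y,\Gamma_\lambda(x|\D_{-k})\big)\bigg). \label{eq:rhat}
\end{equation}
It then selects the threshold
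\begin{equation}
\lambda^{\CV}(\D)=\inf\big\{\lambda\in\mathbb{R}:\hat R^{\CV}(\lambda|\D)\le\alpha\big\}, \label{eq:threshold}
\end{equation}
with $\inf\emptyset=\infty$, and it outputs the union of the $K$ predicted sets,
\begin{equation}
\Gamma^{\CV}(x|\D)=\bigcup_{k=1}^K\Gamma_{\lambda^{\CV}(\D)}(x|\D_{-k}). \label{eq:union}
\end{equation}
Equivalently, a label is included if the least of its $K$ scores is at most $\lambda^{\CV}(\D)$.

\section{Risk Guarantee for CV-CRC}\label{sec:main}

We begin with the two conditions mentioned in the introduction.

\smallskip\noindent\textbf{(A1) Exchangeability.} The test example $(x,y)$ is the first of $n$ examples in a fold $\D_{K+1}$, and the $N+n$ examples in $\tD=(\D_1,\dots,\D_{K+1})$ are exchangeable.

\smallskip
The additional examples are never observed and need only exist. Condition (A1) holds for i.i.d.\ data and for mixtures of i.i.d.\ data. For $K=N$, it is just exchangeability of the data and the test example. The proof in \cite[Appendix~C]{cvcrc} takes (A1) for granted in its first step.

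\smallskip\noindent\textbf{(A2) Well-defined threshold.} For every data set $\D$, the threshold satisfies its constraint, $\hat R^{\CV}(\lambda^{\CV}(\D)|\D)\le\alpha$. If $\ell(y,\Y)\le\alpha$ for all $y$, we also allow the \emph{fallback} $\lambda^{\CV}(\D)=\infty$, whether or not it satisfies the constraint.

\smallskip
The proof in \cite{cvcrc} tacitly requires the corresponding property of its oracle threshold when it applies its Lemma~1. Both properties follow from the usual hypotheses of CRC \cite[Theorem~1]{crc}, namely that $\ell(y,\Y)\le\alpha$ and that $\lambda\mapsto\ell(y,\Gamma_\lambda(x|\mathcal{T}))$ is right-continuous on $[-\infty,\infty)$. Indeed, if the set in \eqref{eq:threshold} is empty, the fallback applies. Otherwise, the constraint passes to the infimum by right-continuity. In particular, (A2) holds for the miscoverage loss $\mathbf{1}(y\notin\Gamma)$ and for the loss in the experiments of \cite{cvcrc}.

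\begin{theorem}\label{thm:main}
Consider any loss satisfying \eqref{eq:loss}, any NC score, and any number of folds $K$ dividing $N$. Under (A1) and (A2), the CV-CRC set predictor \eqref{eq:union} satisfies
\begin{equation}
\E\big[\ell\big(y,\Gamma^{\CV}(x|\D)\big)\big]\le\alpha. \label{eq:main}
\end{equation}
\end{theorem}

Restricting to permutation-invariant scores and to $K\ge B/(\alpha-b)-1$ gives \cite[Theorem~1]{cvcrc}. Taking $K=N$ and the score of a fixed, pre-trained model gives the guarantee for VB-CRC.

The proof runs CV-CRC $K+1$ times, with each fold of $\tD$ held out in turn for testing. Any two runs $k$ and $m$ share a model, namely the one trained without folds $k$ and $m$. Run $m$ uses this model to \emph{validate} on fold $k$, and run $k$ uses it to \emph{predict} on fold $k$. If run $m$ has the smallest threshold, its $K$ validation losses therefore bound the test losses of the other $K$ runs. The term $B$ in \eqref{eq:rhat} bounds its own test loss.

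For comparison, even if its general lemmas on exchangeability are taken as known, the proof in \cite{cvcrc} must
\begin{enumerate}
\item construct a second risk estimate and its threshold;
\item show that this threshold is invariant under permutations of the folds;
\item show that it is at most $\lambda^{\CV}(\D)$; and
\item bound the test loss by one of $K+1$ exchangeable auxiliary losses.
\end{enumerate}
In our proof, the smallest threshold takes the place of the oracle. It is a lower bound by definition, and the only other fact needed about it is the constraint that the algorithm has already enforced. The first three steps disappear, and the fourth becomes the inclusion \eqref{eq:inclusion}.

Since the score may depend on the order of the training examples, Theorem~\ref{thm:main} covers stochastic gradient descent. It suffices to use one seed, independent of the data, for all $K$ models, and to condition on that seed. Moreover, the proof uses the rule \eqref{eq:threshold} only through (A2), so it applies to any threshold rule with that property. For instance, every threshold strictly above $\lambda^{\CV}(\D)$ satisfies the constraint by monotonicity. Hence, if $\lambda^{\CV}(\D)$ is always finite, adding any $\epsilon>0$ to it yields \eqref{eq:main} with no continuity assumption on the loss.

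\section{Examples}\label{sec:examples}

The following examples show that neither (A1) nor (A2) can be omitted. They play no part in the proof. Each meets all the hypotheses printed in \cite{cvcrc}: the $N+1$ examples are exchangeable, the loss is monotonic with $b=0$ and $B=1$, the score is permutation-invariant, and $K\ge1/\alpha-1$. The input is constant, and we drop it from the notation.

\subsection{Exchangeable Data Without a Test Fold}

Following a device of \cite[Appendix~A]{vovk2015}, we order a fixed set of examples at random. Let $N=4$ and $K=2$, and let the four data labels and the test label be a uniformly random ordering of $\Y=\{1,\dots,5\}$. We use the miscoverage loss, so (A2) holds, and we set $\alpha=5/6$. If $r$ of the four validation labels are missed, then \eqref{eq:rhat} equals $(2+r)/6$. Hence $\lambda^{\CV}(\D)$ is the least of the four validation scores.

Call a test label together with an unordered split of the other four labels into two pairs a \emph{configuration}. There are $15$ configurations, and they are equally likely. A \emph{swap} exchanges the test label with one of the other four. Such exchanges generate all permutations of the five positions, so any configuration can be reached from any other. Fix a configuration $c_0$, and let $h(c)$ be the least number of swaps leading from $c$ to $c_0$. A pair $\mathcal{T}$ of distinct labels and a label $y\notin\mathcal{T}$ determine a unique configuration $c$ with test label $y$ and with $\mathcal{T}$ as one of its pairs. Set $\NC(y|\mathcal{T})=h(c)$, and set the score to zero in all other cases.

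Suppose that the realized configuration is $c$. Both models give the test label the score $h(c)$, while the four validation scores are the values of $h$ at the four configurations one swap away. If $c\ne c_0$, one of these values is $h(c)-1$, and so the test label is missed. The risk is therefore at least $14/15$, which exceeds $\alpha=5/6$.

\subsection{A Threshold That Violates Its Constraint}

Let $\Y=\mathbb{R}$ and let all labels equal $0$, so that (A1) holds. Take $0<\alpha<1$, $K\ge1/\alpha-1$, and $\NC(y|\mathcal{T})=|y|$. Let $\ell(y,\Gamma)$ be $0$ if $y$ lies in the interior of $\Gamma$, and $1$ otherwise. The estimate \eqref{eq:rhat} equals $1/(K+1)\le\alpha$ for $\lambda>0$, and it equals $1$ for $\lambda\le0$. Thus $\lambda^{\CV}(\D)=0$, the predicted set is $\{0\}$, and the risk is $1$.

The restriction on the fallback is needed too. With the same data and the loss $\ell(y,\Gamma)=\mathbf{1}(y=0)$, we get $\lambda^{\CV}(\D)=\infty$, and the risk is again $1$.

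\section{Conclusion}\label{sec:conclusion}

The guarantee for CV-CRC follows from one observation: among the $K+1$ ways of holding out a fold, the run with the smallest threshold certifies all the others. The argument needs no auxiliary risk estimate and no symmetry of the training algorithm. It leaves open what the best risk bound is when only $N+1$ examples are exchangeable and the folds have more than one element.

\begin{thebibliography}{9}

\bibitem{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{crc}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster, ``Conformal risk control,'' in \emph{Proc. ICLR}, 2024, arXiv:2208.02814.

\bibitem{cvcrc}
K.~M. Cohen, S.~Park, O.~Simeone, and S.~Shamai (Shitz), ``Cross-validation conformal risk control,'' arXiv:2401.11974, 2024.

\bibitem{nonmono}
A.~N. Angelopoulos, ``Conformal risk control for non-monotonic losses,'' arXiv:2602.20151, 2026.

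\bibitem{jack}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani, ``Predictive inference with the jackknife+,'' \emph{Ann. Statist.}, vol.~49, no.~1, pp.~486--507, 2021.

\bibitem{gasparin}
M.~Gasparin, ``Jackknife+: new insights, extensions and merging,'' arXiv:2612.13491, 2026.

\bibitem{bai}
T.~Bai and A.~Ramdas, ``A uniform improvement to conformal risk control via a generalization of e-closure,'' arXiv:2610.35821, 2026.

\bibitem{vovk2015}
V.~Vovk, ``Cross-conformal predictors,'' \emph{Ann. Math. Artif. Intell.}, vol.~74, pp.~9--28, 2015.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For $k=1,\dots,K+1$, let \emph{run $k$} apply CV-CRC to the $K$ folds $\tD_{-k}$ and test it on $\D_k$. Its threshold and its test loss are
\begin{equation*}
\lambda_k=\lambda^{\CV}(\tD_{-k}),\qquad
T_k=\frac1n\sum_{(x,y)\in\D_k}\ell\big(y,\Gamma^{\CV}(x|\tD_{-k})\big).
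\end{equation*}
By (A1), the list $\tD_{-k}$ followed by any one example of $\D_k$ is distributed as $\D$ followed by the test example. Every $\E[T_k]$ thus equals the risk in \eqref{eq:main}, and it suffices to show that $\sum_kT_k\le(K+1)\alpha$ for each realization of $\tD$.

Choose a run $m$ with the smallest threshold. For $k\ne m$, let $\tD_{-\{k,m\}}$ be the list $\tD$ with folds $k$ and $m$ deleted. This is a training list in both run $k$ and run $m$. Since $\lambda_k\ge\lambda_m$, definitions \eqref{eq:set} and \eqref{eq:union} give
\begin{equation}
\Gamma^{\CV}(x|\tD_{-k})\supseteq\Gamma_{\lambda_m}(x|\tD_{-\{k,m\}})\qquad\text{for all }x. \label{eq:inclusion}
\end{equation}
By \eqref{eq:loss}, which also gives $T_m\le B$, we obtain
\begin{equation*}
\sum_{k=1}^{K+1}T_k\;\le\;B+\sum_{k\ne m}\frac1n\sum_{(x,y)\in\D_k}\ell\big(y,\Gamma_{\lambda_m}(x|\tD_{-\{k,m\}})\big)\;=\;(K+1)\,\hat R^{\CV}(\lambda_m|\tD_{-m}),
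\end{equation*}
where the equality is definition \eqref{eq:rhat} for run $m$. By (A2), the right-hand side is at most $(K+1)\alpha$ unless run $m$ uses the fallback. In that case, the smallest threshold is $\infty$, so every run outputs $\Y$ and every $T_k$ is at most $\alpha$. \hfill$\blacksquare$

\end{document}
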